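# The Strategy of Several Experts on General Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A public price follows a random walk to an outcome. Experts observe private random walks and are paid by the logarithmic scoring rule for each prediction they publish. Ban, Azar and Mansour (2017) proved that a single expert with Gaussian signals does best by predicting truthfully at every opportunity. They asked which other walks have this property, and what happens with several experts.

We answer both questions for light-tailed steps that satisfy mild regularity conditions. Prompt and truthful prediction is an equilibrium for every schedule if and only if, given the market's step, the experts' steps are independent and have cumulant generating functions that are affine in the market's step. In the additive model of Ban, Azar and Mansour, this leaves exactly two families, one Gaussian and one Poisson. We also prove their conjecture that each expert then earns asymptotically $Q\log T$ over $T$ periods, and we determine $Q$.

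## 1 Introduction

A company's earnings, a harvest or an election is usually forecast by several specialists, who revise their views as the date approaches. Their audience also follows a public indicator, such as a price or a poll average. The audience wants each specialist to speak as soon as he learns something, and to say what he has learned. We ask when paying for improvements in the public forecast achieves this.

### 1.1 The Experts' Dilemma

Under the logarithmic market scoring rule (Hanson 2003), an expert earns the change he causes in the log-likelihood of the outcome. This makes honesty optimal in his last prediction. At an earlier one he may prefer to lie or to keep silent, let the market misread the news that follows, and be paid for correcting it.

Ban, Azar and Mansour (2017), henceforth BAM, showed that neither temptation pays in one model. It has a single expert, and each price step is the sum of two independent Gaussians, one of which is a step of the expert's private signal. Their main theorem says that, for any fixed schedule, the expert should predict truthfully whenever he is allowed to. They left open the characterization of the walks for which this holds, the extension to several experts, and the size of each expert's reward.

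### 1.2 Summary of Results

We allow any number of experts and any regular joint law (Section 2.3) for the market's step $Z$ and the experts' steps $A^1,\dots,A^n$.

Our main result, Theorem 1, is that prompt and truthful prediction is an equilibrium for every schedule exactly when $A^1,\dots,A^n$ are independent given $Z$ and
$$\log \mathbb E[e^{\theta A^k}\mid Z]=\alpha_k(\theta)+\beta_k(\theta)Z\qquad(k=1,\dots,n)$$
for some functions $\alpha_k,\beta_k$. We call such laws *affine*. Whenever the condition fails, some expert profits by skipping a single prediction.

**Example 1.** The following laws are affine.

- $Z$ is arbitrary, and each $A^k$ is a multiple of $Z$ plus an independent noise of arbitrary law.
- $Z$ is a count of arbitrary law, and the $A^k$ are independent binomial thinnings of it.
- $Z$ takes two values, as in a simple random walk, and the $A^k$ are any conditionally independent signals.

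In BAM's additive model, where $A^k$ is independent of $Z-A^k$, the only affine laws are Gaussian and Poisson (Corollary 1). So their theorem extends to Poisson steps, but fails if the two summands are, say, Laplace or uniform. For Gaussian experts of qualities $q_k$, with $\operatorname{Var}Z=1$, it extends if and only if $\operatorname{Cov}(A^j,A^k)=q_jq_k$ for all $j\ne k$. For two Gaussian experts, almost every other covariance also permits an unbounded profit from lying (Proposition 4).

Finally, if the law is affine and everyone speaks in every period, expert $k$ expects to earn $(Q_k+o(1))\log T$ (Theorem 2), where
$$Q_k=\frac12\cdot\frac{q_k/(1-q_k)}{1+\sum_j q_j/(1-q_j)} .$$
For one expert this is BAM's constant $q/2$.

### 1.3 Related Literature

Azar, Ban and Mansour (2016) introduced the random-walk model for a single prediction, and BAM treated repeated predictions.

For traders who each hold one fixed signal, Chen et al. (2010) proved that conditional independence given the outcome makes immediate truthful revelation an equilibrium under the logarithmic rule. Our sufficiency proof adapts their idea to signals that change over time. Chen and Waggoner (2016) characterize immediate revelation of fixed signals by a substitutes property of the value of information. Schoenebeck, Yu and Yu (2021) design markets that reward timely reports when each agent reports once.

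The closest work on several Gaussian experts is Ban's. Ban (2017) asserted truthfulness for all jointly normal signals and asked for a full characterization. That assertion does not hold in general: Ban (2018) found the exact condition for the Alice–Bob–Alice game with fixed Gaussian signals, and it admits an interval of correlations around zero. We find that with evolving signals and arbitrary schedules, only zero correlation survives. The main new content of this paper is this necessity direction, proved for Gaussian and non-Gaussian steps alike, together with the reward asymptotics.

Exponential-affine conditional laws are familiar from time series (Darolles, Gourieroux and Jasiak 2006). The calculation in Corollary 1 is in the style of the regression characterizations of Laha and Lukacs (1960). The exponential inequality in Proposition 3 is of the kind used by Bell and Cover (1980) for logarithmic investment.

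### 1.4 Paper Organization

Section 2 gives the model. Section 3 approximates scores over long horizons. Section 4 proves the characterization and computes the rewards, and Section 5 discusses the scope of the results.

## 2 Model

### 2.1 Market Prediction

Periods are numbered downward, $T,\dots,1$, and the outcome $X_0$ is revealed at time $0$. The steps
$$\xi_i=(Z_i,\mathbf A_i)=(Z_i,A_i^1,\dots,A_i^n),\qquad 1\le i\le T,$$
are i.i.d. with a commonly known law $\mu$. Put
$$S_t=\sum_{i\le t}Z_i,\qquad \mathbf D_t=(D^1_t,\dots,D^n_t)=\sum_{i\le t}\mathbf A_i .$$
The price in period $t$ is $X_t=X_0+S_t$. The opening price $X_T$ is a known constant, which is the exact form of BAM's diffuse prior. In period $t$ everyone knows $X_T,\dots,X_t$, and hence $Z_i$ for $i>t$.

### 2.2 Experts' Information and Goals

Expert $k$ privately observes $D^k_t$ in each period $t$. His *quality* is $q_k=\operatorname{Corr}(Z,A^k)^2$. The model is *additive* if each $A^k$ is independent of $Z-A^k$. BAM's model is the additive Gaussian one with $n=1$, and their signal $Y_t$ is our $X_t-D^1_t$.

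A *schedule*, fixed in advance, lists for each period the experts who may speak, in order and each at most once. Each such opportunity is a *slot*. In his slot, an expert either passes or announces a value for his current signal. As in BAM, the market takes announcements to be true and infers nothing from a pass. It holds the resulting conditional density of $X_0$.

An announcement that moves this density from $f_-$ to $f_+$ earns $\log(f_+(X_0)/f_-(X_0))$. An announcement is permitted only if it leaves the market with a well-defined density, and an expert whose announcement gives the realized outcome zero density receives $-\infty$ in total. Each expert maximizes his expected total reward.

An expert is *candid* if he announces his true signal in every slot. We call $\mu$ *candid* if, for every horizon and schedule, it is a best response for each expert to be candid when the others are. Conditional densities are defined only up to null sets. Our positive result uses the version in Proposition 2, and the converse in Theorem 1 holds for every version.

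### 2.3 Regular and Affine Walks

Throughout, $\mu$ is *regular*, meaning that for some $\eta>0$:

- **(R1)** $\mathbb E e^{\eta|\xi|}<\infty$.
- **(R2)** Either $\mu$ has a density $f$ with $\int e^{\eta|x|}f(x)^2dx<\infty$, or $\mu$ is carried by $\mathbb Z^{n+1}$ and by no coset of a proper subgroup.
- **(R3)** Each $A^k$ is correlated with $Z$, and is not a function of the other coordinates.

Given (R1), every bounded density satisfies (R2). The second half of (R3) is automatic for densities. In the lattice case, "density" means mass function. BAM's model with $0<q<1$ is regular.

We call $\mu$ *affine* if $A^1,\dots,A^n$ are independent given $Z$ and, for each $k$ and all $\theta$ near $0$, $\log\mathbb E[e^{\theta A^k}\mid Z]$ is an affine function of $Z$.

## 3 Preliminaries

### 3.1 Notation and Standard Facts

The coordinates of $\xi$ are indexed by $0,\dots,n$. We write $\xi^J$ for those in a set $J$, and $\xi^{-k}$ for all but $A^k$. Subtracting the mean from the steps changes no score, so we center them when convenient.

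The covariance matrix $\Sigma$ of $\xi$ is nonsingular by (R2). Let $w\cdot\mathbf A$ be the linear regression of $Z$ on $\mathbf A$, and $v>0$ its residual variance. Let $\varphi_x$ be the density of $N(0,x)$.

Regularity survives the removal of an expert. For (R2), apply Cauchy–Schwarz to the integral that defines the marginal density. It also survives tilting $\mu$ by $e^{\theta A^k}$, for small $\theta$.

The *score* of a forecast is its log density at the realized value. Scores that follow truthful announcements are integrable, because the entropy of the market's forecast in period $t$ lies between the finite entropies $H(S_t\mid\mathbf D_t)$ and $H(S_t)$. By propriety, on any event in a $\sigma$-field $\mathcal H$, no $\mathcal H$-measurable forecast has a higher expected score than the posterior given $\mathcal H$.

We use the local limit theorem (Bhattacharya and Rao 1976, Theorems 19.1 and 22.1). Let $f_t$ be the density of a sum of $t$ centered i.i.d. vectors in $\mathbb R^d$ with nonsingular covariance. Suppose their law has a square-integrable density, or is a shift of a lattice law as in (R2). Then
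$$\sup_x\big|t^{d/2}f_t(x)-\phi(x/\sqrt t)\big|\to0, \tag{1}$$
where $\phi$ is the centered normal density with that covariance. In the lattice case, $x$ ranges over the lattice carrying the sum. The theorem applies to $\xi$ and to $\mathbf A$.

### 3.2 Sums of Affine Steps

**Lemma 1.** *Let $(U_i,V_i)$ be i.i.d., with $\log\mathbb E[e^{\theta U}\mid V]=\alpha(\theta)+\beta(\theta)\cdot V$ for $\theta$ near $0$. Then the conditional law of $\sum_{i\in I}U_i$ given all the $V_i$ depends only on $|I|$ and $\sum_{i\in I}V_i$.*

*Proof.* Its cumulant generating function is $|I|\alpha(\theta)+\beta(\theta)\cdot\sum_{i\in I}V_i$. ∎

### 3.3 Scores over a Long Horizon

Center the steps. For a set $J$ of coordinates containing $0$, and for $\tau\ge t$, let
$$\mathcal H^J_{\tau,t}=\sigma\big(\mathbf D_\tau,\ \xi_i^J: t<i\le\tau\big).$$
This is the relevant information of someone who heard every expert in period $\tau$ and has followed the coordinates in $J$ since then. Steps with index above $\tau$ are independent of all later ones and can be ignored. Let $\ell^J_{\tau,t}$ be the score of the posterior of $S_t$ given $\mathcal H^J_{\tau,t}$. It is also the score of the corresponding forecast of $X_0$. When $\tau=t$ we omit $J$.

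Let $e^J_i=\mathbf A_i-\mathbb E[\mathbf A_i\mid\xi^J_i]$, with covariance matrix $\Gamma^J$, and put
$$\hat{\mathbf D}^J_{\tau,t}=\mathbf D_\tau-\sum_{t<i\le\tau}\mathbb E[\mathbf A_i\mid\xi_i^J]=\mathbf D_t+\sum_{t<i\le\tau}e_i^J .$$
For $0<b\le a$, take independent vectors $(\mathsf S,\mathsf D)\sim N(0,b\Sigma)$ and $\mathsf E\sim N(0,(a-b)\Gamma^J)$. Let $g^J_{a,b}(s,y)$ be the log density of $\mathsf S$ at $s$, given $\mathsf D+\mathsf E=y$.

**Proposition 1.** *If $N\to\infty$, $\tau/N\to a$ and $t/N\to b$, then*
$$\ell^J_{\tau,t}+\tfrac12\log N-g^J_{a,b}\big(S_t/\sqrt N,\ \hat{\mathbf D}^J_{\tau,t}/\sqrt N\big)\to0\quad\text{in }L^1 .$$

*Proof.* Let $\mathcal Y=\sigma(\xi^J_i:t<i\le\tau)$, $V=(S_t,\mathbf D_\tau)$ and $d=n+1$. If $f_t$ is the density of $(S_t,\mathbf D_t)$, the density of $V$ given $\mathcal Y$ is
$$f^*(s,y)=\mathbb E\Big[f_t\Big(s,\ y-\sum_{t<i\le\tau}\mathbf A_i\Big)\Bigm|\mathcal Y\Big]. \tag{2}$$

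Given $\mathcal Y$, the $e_i^J$ are independent and centered. By the law of large numbers, the sum of their conditional covariances, divided by $N$, tends to $(a-b)\Gamma^J$ in probability. Their conditional Lindeberg sum at level $\delta$ has expectation
$$\frac{\tau-t}{N}\,\mathbb E\big[|e^J|^2;\ |e^J|>\delta\sqrt N\big]\to0 .$$
Hence the conditional law of $N^{-1/2}\sum_{t<i\le\tau} e_i^J$ converges weakly, in probability, to the law of $\mathsf E$.

The translates of a normal density are uniformly bounded and uniformly Lipschitz. So (1) and (2) give
$$N^{d/2}f^*(V)-\phi^*\big(S_t/\sqrt N,\hat{\mathbf D}^J_{\tau,t}/\sqrt N\big)\to0$$
in probability, where $\phi^*$ is the density of $(\mathsf S,\mathsf D+\mathsf E)$. The argument of $\phi^*$ is tight, and $\phi^*$ is positive and continuous. Thus the difference of the logarithms also tends to $0$ in probability.

Both logarithms are uniformly integrable. The second is a quadratic function of a vector bounded in $L^4$. The first is bounded above, by (1). For its lower tail, take $0<\delta<1$ and $R\ge1$. Then
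$$\Pr[N^{d/2}f^*(V)<\delta]\le\Pr[|V|>R\sqrt N]+C\delta R^d\le CR^{-2}+C\delta R^d,$$
and $R=\delta^{-1/(d+2)}$ bounds this by $2C\delta^{2/(d+2)}$. So the logarithms converge in $L^1$.

The same argument applies to $\mathbf D_\tau$ alone, with $d=n$. The posterior of $S_t$ is the ratio of the two conditional densities, so subtracting the two statements proves the claim. ∎

We combine Proposition 1 with the central limit theorem. The functions of the steps that we use have all moments, so their normalized sums converge jointly to a Gaussian vector and have uniformly integrable squares. Since $g^J_{a,b}$ is quadratic, the expected difference of two scores on an event defined by such sums converges to its Gaussian counterpart, provided the boundary of the event is null in the limit.

## 4 The Optimal Strategy

### 4.1 Market Effect of Predictions

Let $p_t$ be the density of $S_t$, and $\pi_{k,t}(\cdot\mid s)$ the density of $D_t^k$ given $S_t=s$.

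**Proposition 2.** *Let $\mu$ be affine. Suppose that in period $t$ the latest announcement of expert $k$ is $d_k$, made in period $t_k$. Then the market's density at $x$ is proportional to*
$$p_t(X_t-x)\prod_k\pi_{k,t_k}(d_k\mid X_{t_k}-x), \tag{3}$$
*where experts who have not spoken are omitted.*

*Proof.* Given all the $Z_i$, the experts' signal histories are independent. By Lemma 1, the history of expert $k$ down to period $\tau$ has conditional density
$$\pi_{k,\tau}(D^k_\tau\mid X_\tau-X_0)\prod_{i>\tau}\pi_{k,1}(A_i^k\mid Z_i). \tag{4}$$
The product over $i>\tau$ involves only steps $Z_i$ that are public by period $\tau$. So the likelihood of any subset of the history that includes $D^k_\tau$ depends on $X_0$ only through the first factor. Bayes' rule gives (3). ∎

For affine laws the market uses (3) after every history. In particular, a new announcement supersedes the same expert's earlier ones.

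### 4.2 When Truth Is Best

**Proposition 3.** *Let $\mu$ be affine, and let all experts other than $k$ be candid. Let $W$ be the total reward of expert $k$ when he is candid, and $\hat W$ his total under any other strategy. Then $\mathbb E e^{\hat W-W}\le1$, and hence $\mathbb E\hat W\le\mathbb EW$.*

*Proof.* Number his slots $m=1,\dots,M$ in order of occurrence. Let $\mathcal P_m$ be generated by the prices and the other experts' announcements before slot $m$, and let $\mathcal P_{M+1}$ be generated by $\mathcal P_M$ and $X_0$. Let $\nu_m$ be the law of $X_0$ given $\mathcal P_m$, so that $\nu_{M+1}$ is the point mass at $X_0$. Let $\mathcal K_m$ be generated by $\mathcal P_m$, his signals so far, and his private randomness.

If slot $m$ is in period $t$, write $L_m(x)=\pi_{k,t}(D_t^k\mid X_t-x)$ for his true factor in (3). Let $\hat L_m$ be the factor in force after slot $m$ under the other strategy. Thus $\hat L_0=1$, and $\hat L_m=\hat L_{m-1}$ if he passes. His reward in slot $m$ is
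$$\log\frac{\hat L_m(X_0)}{\int\hat L_m\,d\nu_m}-\log\frac{\hat L_{m-1}(X_0)}{\int\hat L_{m-1}\,d\nu_m}.$$
If every $\hat L_m(X_0)$ is positive, the integrals are almost surely positive and finite, and regrouping the sum gives
$$\hat W=\sum_{m=1}^M\log R_m(\hat L_m),\qquad\text{where } R_m(L)=\frac{\int L\,d\nu_{m+1}}{\int L\,d\nu_m}. \tag{5}$$
Otherwise $\hat W=-\infty$. In the same way, $W=\sum_m\log R_m(L_m)$.

Let $O_m$ be the data added between $\mathcal P_m$ and $\mathcal P_{m+1}$, and let $\lambda_m$ be its law given $\mathcal P_m$. For any fixed $L$, the tower property shows that $R_m(L)$, as a function of $O_m$, is a probability density with respect to $\lambda_m$.

Given $\mathcal P_{m+1}$ and $X_0$, the expert's history up to slot $m$ has density (4). This is $L_m(X_0)$ times a factor involving neither $X_0$ nor $O_m$. By Bayes' rule, the law of $O_m$ given $\mathcal K_m$ is therefore $R_m(L_m)\lambda_m$. Since $\hat L_m$ is $\mathcal K_m$-measurable,
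$$\mathbb E\Big[\frac{R_m(\hat L_m)}{R_m(L_m)}\Bigm|\mathcal K_m\Big]\le\int R_m(\hat L_m)\,d\lambda_m=1. \tag{6}$$

For $m<M$, the ratio in (6) is $\mathcal K_{m+1}$-measurable. So the product of the ratios, stopped if it reaches zero, has expectation at most $1$. This product is at least $e^{\hat W-W}$. Jensen's inequality gives the last claim. ∎

Equation (5) says that each announcement is in effect a log-scored forecast of the public news that comes before the expert's next slot. Since (6) holds slot by slot, candor is also optimal after any earlier lies or passes of his own.

### 4.3 When Silence Pays

Say that expert $k$ has a *profitable pass* if there is a schedule with the following property. He has a slot in the opening period. In one later slot there is an event, known to him at that time, such that he strictly gains by passing on this event and being candid otherwise. The other experts are candid throughout.

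We give two sufficient conditions. In both, the expert passes when his recent signals have been unsurprising. Speaking then earns him little, while silence makes the market give the wrong weight to the next news.

**Lemma 2.** *If $w_k\ne0$ and $\mathbb E[A^k\mid\xi^{-k}]$ is not an affine function of $\xi^{-k}$, then expert $k$ has a profitable pass.*

*Proof.* Center the steps. Let $C$ be the vector of the other experts' steps, and let $Z'$ be $Z$ minus its linear regression on $C$. Write
$$A^k=cZ'+\gamma\cdot C+r+e .$$
Here $cZ'+\gamma\cdot C$ is the linear regression of $A^k$ on $\xi^{-k}$, $e=A^k-\mathbb E[A^k\mid\xi^{-k}]$, and $r$ is the remainder. The terms $Z'$, $C$, $r$ and $e$ are mutually uncorrelated.

Both $c$ and $w_k$ are nonzero multiples of $(\Sigma^{-1})_{0k}$, so $\kappa=\operatorname{Var}(cZ')>0$. Also $\rho=\operatorname{Var}r>0$ by hypothesis, and $\varepsilon=\operatorname{Var}e>0$ by (R3).

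*The schedule.* The horizon is $2N$, and the other experts speak in every period. Expert $k$ has the last slot in periods $2N$, $N$ and $t=\lfloor bN\rfloor$, where $b<1$ is chosen below. Let $J$ contain all coordinates but $k$. Passing in period $N$ changes his total by
$$\Delta=(\ell^J_{N,t}-\ell^J_{2N,t})-(\ell_{N,N}-\ell^J_{2N,N}).$$

*The limit.* The normalized partial sums of $cZ'$, $r$ and $e$ converge to independent Brownian motions $\mathsf U,\mathsf R,\mathsf E$ with variance rates $\kappa,\rho,\varepsilon$. These are independent of the limiting sums of $C$.

In the limit, observing $\hat{\mathbf D}^J$ amounts to observing the sum of $C$ and $\mathsf V_{a,b}=\mathsf U_b+\mathsf R_b+\mathsf E_a$. By Bayes' rule, up to terms that do not depend on $a$,
$$g^J_{a,b}=\log\varphi_{\rho b+\varepsilon a}(\mathsf R_b+\mathsf E_a)-\log\varphi_{(\kappa+\rho)b+\varepsilon a}(\mathsf V_{a,b}).$$
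The limit of $\Delta$ is $(g^J_{1,b}-g^J_{2,b})-(g^J_{1,1}-g^J_{2,1})$.

Condition on $\mathsf E_2-\mathsf E_1=0$ and $\mathsf V_{1,1}=0$, and put $m=\kappa+\rho+\varepsilon=\operatorname{Var}\mathsf V_{1,1}$. Let $Y$ be either $\mathsf R_b+\mathsf E_1$ or $\mathsf V_{1,b}$, and let $x$ be its unconditional variance. Then $\operatorname{Cov}(Y,\mathsf V_{1,1})=x$, so the conditional second moment of $Y$ is $x-x^2/m$. The conditional mean of $\log\varphi_x(Y)-\log\varphi_{x+\varepsilon}(Y)$ is therefore
$$\psi(x)=\frac12\log\Big(1+\frac\varepsilon x\Big)-\frac{\varepsilon(1-x/m)}{2(x+\varepsilon)},\qquad\text{with}\quad \psi'(x)=-\frac{\varepsilon^2(1-x/m)}{2x(x+\varepsilon)^2}.$$
So the limit of $\Delta$ has conditional mean $F(b)-F(1)$, where
$$F(b)=\psi(\rho b+\varepsilon)-\psi\big((\kappa+\rho)b+\varepsilon\big).$$
Since $\psi'(m)=0$ and $\rho+\varepsilon<m$, we have $F'(1)=\rho\,\psi'(\rho+\varepsilon)<0$. Fix $b<1$ with $F(b)>F(1)$.

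*The event.* The conditional mean of the limit is continuous in the two conditioning values. It therefore stays positive when both lie in $(-\delta,\delta)$, for some $\delta>0$. The corresponding event is
$$G=\Big\{\Big|\sum_{N<i\le2N}e_i\Big|<\delta\sqrt N,\quad \Big|D^k_N-\gamma\cdot\sum_{i\le N}C_i\Big|<\delta\sqrt N\Big\}.$$
Expert $k$ knows in his slot of period $N$ whether $G$ has occurred. By Proposition 1, $\mathbb E[\Delta 1_G]>0$ for large $N$. ∎

**Lemma 3.** *Suppose that $w_k\ne0$ and that $\log\mathbb E[e^{\theta A^k}\mid\xi^{-k}]$ is affine in $\xi^{-k}$ for all $\theta$ near $0$. If the affine function $\mathbb E[A^k\mid\xi^{-k}]$ has a nonzero coefficient on some $A^j$, then expert $k$ has a profitable pass.*

*Proof.* Center the steps. Let $J_0$ contain all coordinates but $j$ and $k$, and put $J_j=J_0\cup\{j\}$ and $J_k=J_0\cup\{k\}$.

*The schedule.* The horizon is $T=\lfloor(1+h)N\rfloor$, where $h>0$ is chosen below. Everyone speaks in period $T$. The experts other than $j$ and $k$ speak first in every period. The remaining slots are $k$ then $j$ in period $N$, and $j$ then $k$ in period $N-1$.

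If $k$ is candid, his announcement in period $N$ moves the score from $\ell^{J_0}_{T,N}$ to some value $\ell'$. His next announcement moves it from $\ell^{J_j}_{N,N-1}$ to $\ell_{N-1,N-1}$.

If he passes in period $N$, the score before his last slot is $\ell^{J_j}_{T,N-1}$. Indeed, the market's information is then contained in $\mathcal H^{J_j}_{T,N-1}$. By (2) and Lemma 1, the posterior given this larger $\sigma$-field depends only on $\mathbf D_T$ and $\sum_{N-1<i\le T}\xi_i^{-k}$, both of which the market knows. So the pass gains
$$\Delta=(\ell^{J_j}_{N,N-1}-\ell^{J_j}_{T,N-1})-(\ell'-\ell^{J_0}_{T,N}).$$

In his slot of period $N$, expert $k$ knows $\mathcal H^{J_k}_{T,N}$. On any event in this $\sigma$-field, propriety shows that replacing $\ell'$ by $\ell^{J_k}_{T,N}$ can only lower the expectation of $\Delta$. We make this replacement.

*The event.* Let $u=e^{J_0}-e^{J_k}$. It is a function of $\xi^{J_k}$, and so is uncorrelated with $e^{J_k}$. The event
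$$G=\Big\{\Big|\sum_{N<i\le T}u_i\Big|<\delta\sqrt{hN}\Big\}$$
belongs to $\mathcal H^{J_k}_{T,N}$.

*The limit.* Let $(\mathsf S,\mathsf D)\sim N(0,\Sigma)$. Independently, let $\mathsf e^{J_0},\mathsf e^{J_j},\mathsf e^{J_k},\mathsf u$ be centered and jointly Gaussian, with the covariances of $e^{J_0},e^{J_j},e^{J_k},u$. The event $G$ becomes $\mathsf G=\{|\mathsf u|<\delta\}$.

The forecast scored by $g_{1,1}$ is $N(w\cdot\mathsf D,v)$. The one scored by $g^J_{1+h,1}$ is
$$N\big(w^J\cdot(\mathsf D+\sqrt h\,\mathsf e^J),\ v^J\big),\qquad w^J=w+O(h),\quad v^J=v+O(h),$$
because regression coefficients depend smoothly on the noise covariance $h\Gamma^J$. The formula for the Kullback–Leibler divergence between normal laws gives
$$\mathbb E[g_{1,1}-g^J_{1+h,1}\mid\mathsf G]=\frac h{2v}\,\mathbb E[(w\cdot\mathsf e^J)^2\mid\mathsf G]+O(h^2).$$
Hence, by Proposition 1,
$$\liminf_N\mathbb E[\Delta\mid G]\ge\frac h{2v}\,\mathbb E\big[(w\cdot\mathsf e^{J_j})^2+(w\cdot\mathsf e^{J_k})^2-(w\cdot\mathsf e^{J_0})^2\bigm|\mathsf G\big]+O(h^2). \tag{7}$$

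Since $\mathsf e^{J_0}=\mathsf e^{J_k}+\mathsf u$ with independent summands, the last two terms contribute $-\mathbb E[(w\cdot\mathsf u)^2\mid\mathsf G]\ge-|w|^2\delta^2$.

The only nonzero coordinate of $e^{J_j}$ is $e=A^k-\mathbb E[A^k\mid\xi^{-k}]$. So the first term contributes at least $w_k^2\sigma^2$, where $\sigma^2$ is the residual variance in the linear regression of $e$ on $u$. If $\sigma^2$ were zero, $e$ would be a function of $\xi^{J_k}=\xi^{-j}$. But $e$ is an affine function of $\xi$ with a nonzero coefficient on $A^j$, so $A^j$ would then be a function of $\xi^{-j}$, contrary to (R3).

Now choose $\delta$ with $|w|^2\delta^2<w_k^2\sigma^2$, then $h$ small enough that the right side of (7) is positive, and then $N$ large. ∎

These two lemmas constrain only a conditional mean. The next one lets us apply them to the whole conditional law. Let $\mu_\theta$ be the law proportional to $e^{\theta A^k}\mu$.

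**Lemma 4.** *For small $\theta$, if expert $k$ has a profitable pass under $\mu_\theta$, he has one under $\mu$.*

*Proof.* The likelihood ratio between the two laws of $(\xi_1,\dots,\xi_T)$ is a constant times $e^{\theta D^k_T}$. So the two laws agree conditionally on $D^k_T$. The expert announces $D^k_T$ in the opening period, and all later market forecasts are therefore the same under both.

Let $\Delta$ be the gain from passing, and $G$ the event on which he passes. Then $\chi=\mathbb E[\Delta1_G\mid D^k_T]$ is the same under both laws, and it is positive with positive probability. Under $\mu$, passing on $G\cap\{\chi>0\}$ gains $\mathbb E[\max(\chi,0)]>0$. ∎

### 4.4 The Candid Walks

We now have what is needed for the characterization.

**Theorem 1.** *For a regular step law $\mu$ with any number of experts, the following are equivalent.*

1. *$\mu$ is candid: for every horizon and schedule, it is an equilibrium for all experts to predict truthfully in every slot.*
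2. *No expert has a profitable pass.*
3. *$\mu$ is affine.*

In outline, Proposition 3 supplies one direction. For the other, the conditional mean of $A^k$ under $\mu_\theta$ is the derivative of its conditional cumulant generating function under $\mu$. Lemma 2 forces this derivative to be affine, and Lemma 3 removes its dependence on the other experts. We then set expert $k$ aside and repeat.

*Proof.* Statement 3 implies 1 by Proposition 3, and 1 clearly implies 2. We prove that 2 implies 3 by induction on $n$, the case $n=0$ being vacuous.

By (R3), $w\neq0$. Choose $k$ with $w_k\ne0$. For all sufficiently small $\theta$, the law $\mu_\theta$ is regular and its own coefficient $w_k$ is nonzero, by continuity. By Lemma 4, expert $k$ has no profitable pass under $\mu_\theta$. Put
$$\Lambda(\theta)=\log\mathbb E[e^{\theta A^k}\mid\xi^{-k}],\qquad\text{so that}\qquad\Lambda'(\theta)=\mathbb E_{\mu_\theta}[A^k\mid\xi^{-k}].$$

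By Lemma 2 applied to $\mu_\theta$, $\Lambda'(\theta)$ is affine in $\xi^{-k}$. Its coefficients are those of a linear regression under $\mu_\theta$, and so are continuous in $\theta$. Integrating from $\Lambda(0)=0$ shows that $\Lambda(\theta)$ is affine in $\xi^{-k}$.

Under $\mu_\theta$, the conditional cumulant generating function of $A^k$ is $\theta'\mapsto\Lambda(\theta+\theta')-\Lambda(\theta)$, which is also affine in $\xi^{-k}$. So Lemma 3 applies to $\mu_\theta$, and $\Lambda'(\theta)$ has coefficient zero on every $A^j$ with $j\ne k$. Integrating again,
$$\log\mathbb E[e^{\theta A^k}\mid\xi^{-k}]=\alpha_k(\theta)+\beta_k(\theta)Z .$$
In particular, $A^k$ is independent of the other experts' steps given $Z$.

The law of $\xi^{-k}$ is regular. It satisfies statement 2, because a schedule may omit expert $k$. By induction it is affine, and therefore so is $\mu$. ∎

**Corollary 1.** *A regular additive model is candid if and only if one of the following holds.*

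1. *$\xi$ is Gaussian, and $\operatorname{Cov}(A^j,A^k)=q_jq_k\operatorname{Var}Z$ for all $j\ne k$.*
2. *After shifting the coordinates, and possibly replacing $\xi$ by $-\xi$, the step $Z$ is Poisson and, given $Z$, the $A^k$ are independent with laws $\mathrm{Bin}(Z,q_k)$.*

*Proof.* Both families are affine. For the converse, fix $k$, put $A=A^k$ and $B=Z-A$, and let $K_A,K_B,K_Z$ be the cumulant generating functions. Computing $\log\mathbb Ee^{\theta A+sZ}$ in two ways gives, near the origin,
$$K_A(\theta+s)+K_B(s)=\alpha(\theta)+K_Z(s+\beta(\theta)).$$
The functions $\alpha$ and $\beta$ are smooth, since they are determined by the conditional cumulant generating function at two values of $Z$. Applying $\partial_s^2$ and $\partial_s\partial_\theta$ gives
$$K_A''(\theta+s)+K_B''(s)=K_Z''(s+\beta(\theta)),\qquad K_A''(\theta+s)=\beta'(\theta)K_Z''(s+\beta(\theta)).$$
All these second derivatives are positive, so $K_A''(\theta+s)/K_B''(s)$ depends on $\theta$ alone. Hence $(\log K_A'')'(\theta+s)=(\log K_B'')'(s)$, and both sides equal a constant $\lambda$. That is,
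$$K_A''(s)=e^{\lambda s}\operatorname{Var}A,\qquad K_B''(s)=e^{\lambda s}\operatorname{Var}B.$$
Adding these shows that $\lambda$ is determined by the law of $Z$, so it is the same for all $k$.

If $\lambda=0$, then $A$ and $B$ are normal. Otherwise each is a shift of $\lambda$ times a Poisson variable, and (R2) forces $|\lambda|=1$. This determines the law of each $A^k$ given $Z$, and conditional independence gives the stated joint laws. ∎

### 4.5 When Lying Pays

The converse in Theorem 1 uses the convention that silence is uninformative. For two Gaussian experts, the failure of candor almost never depends on that convention.

**Proposition 4.** *Consider the additive Gaussian model with two experts, the usual linear posteriors, and $\operatorname{Var}Z=1$. Suppose that $\varrho=\operatorname{Cov}(A^1,A^2)$ is not one of $q_1$, $q_2$, $q_1q_2$. Then there is a three-period schedule in which expert 1, without ever passing, can make his expected reward arbitrarily large.*

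*Proof.* The vector $w$ is a positive multiple of $(q_2(q_1-\varrho),\,q_1(q_2-\varrho))$. The coefficient of $A^1$ in $\mathbb E[A^2\mid Z,A^1]$ is $\gamma=(\varrho-q_1q_2)/(q_1(1-q_1))$. So $w_1$, $w_2$ and $\gamma$ are nonzero.

Let the speaking orders in periods $t+1$, $t$, $t-1$ be $(2,1)$, $(1,2)$, $(2,1)$. Expert 1 announces $D^1_{t+1}+x$, then $D^1_t+y$, and then the truth.

For Gaussian steps the forecasts of Section 3.3 are exact. As $t\to\infty$, each relevant forecast has variance $(v+o(1))t$ and mean $(w+o(1))\cdot\hat{\mathbf D}$. Up to $o(1)$, the lies shift these means as follows.

| Slot of expert 1 | Shift before | Shift after |
|---|---|---|
| $t+1$ | $0$ | $w_1x$ |
| $t$ | $w_1x$ | $w_1y+w_2\gamma(y-x)$ |
| $t-1$ | $w_1y$ | $0$ |

The term with $\gamma$ arises because the inferred value of $A^1_{t+1}$ is off by $x-y$, and this enters the estimate of $D^2_t$.

Shifting a normal forecast of variance $\sigma^2$ by a constant $z$ lowers its expected score by $z^2/(2\sigma^2)$. So the expected gain over candor is
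$$\frac{(w_1y)^2-(w_1y+w_2\gamma(y-x))^2+o(1)}{2vt}.$$
For $y=1$ and $x=1+w_1/(w_2\gamma)$, this is positive when $t$ is large. Fix such a $t$. The exact gain is a quadratic form in $(x,y)$, so scaling up both lies makes it arbitrarily large. ∎

### 4.6 Reward Expectation

Put $p_k=q_k/(1-q_k)$ and $P=1+\sum_kp_k$.

**Theorem 2.** *Let $\mu$ be regular and affine, and let every expert speak candidly in each of $T$ periods, in any order. Then the expected total reward $\Xi_k(T)$ of expert $k$ satisfies*
$$\lim_{T\to\infty}\frac{\Xi_k(T)}{\log T}=\frac{p_k}{2P}.$$

We bound from below the share of each expert and the share of the public signal. These lower bounds exhaust the total, so each of them is tight.

*Proof.* Center the steps and rescale so that $\operatorname{Var}Z=1$. Since $\mu$ is affine, $A^k=c_kZ+e^k$, where $e^k=A^k-\mathbb E[A^k\mid\xi^{-k}]$. The variables $Z,e^1,\dots,e^n$ are uncorrelated, and $c_k^2/\operatorname{Var}e^k=p_k$. In particular, $v=1/P$.

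*The total.* The revelation of $Z_t$ raises the market's expected score by the conditional mutual information $I_t=I(S_t;Z_t\mid\mathbf D_t)$. Telescoping, and bounding entropy by variance, gives
$$\sum_k\Xi_k(T)+\sum_{t=2}^TI_t=H(S_T)-H(S_1\mid\mathbf D_1)\le\tfrac12\log T+O(1). \tag{8}$$

*The experts.* Fix $a>1$. By Proposition 3, $\Xi_k(T)$ is at least what expert $k$ expects from speaking truthfully only in the periods $\lfloor a^i\rfloor$. Each of these announcements has nonnegative expected reward.

Consider one of them, in period $t$, following one in period $\tau>t$. Let $J$ contain all coordinates but $k$. The other experts last spoke in period $t$ or $t+1$. By (3), the forecast of $S_t$ before the announcement is $\mathcal H^J_{\tau,t}$-measurable. The forecast after it is the same as if he had also announced $D^k_{t+1}$. By propriety, the expected reward is at least $\mathbb E\ell_{t+1,t+1}-\mathbb E\ell^J_{\tau,t}$.

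Apply Proposition 1 with $N=t$. The two limiting normal forecasts have precisions $P$ and $P-p_k+p_k/a$. So the lower bound tends to $-\frac12\log(1-\frac{p_k}P(1-\frac1a))$. There are $\log T/\log a+O(1)$ such announcements. Letting $a\downarrow1$ gives
$$\liminf_T\frac{\Xi_k(T)}{\log T}\ge\frac{p_k}{2P}. \tag{9}$$

*The public signal.* Let $Y=(S_t-w\cdot\mathbf D_t)/\sqrt t$. By (1), applied to $\xi$ and to $\mathbf A$, the law of $Y$ given $\mathbf D_t$ converges weakly to $N(0,1/P)$, in probability.

Let $Y_M$ be $Y$ clipped to $[-M,M]$, and put $U=Y_M-\mathbb E[Y_M\mid\mathbf D_t]$. Then $\mathbb EU^2\to v_M$, the variance of the clipped normal variable, and $v_M\to1/P$ as $M\to\infty$.

Given $\mathbf D_t$, let $Z^*$ be a copy of $Z_t$ that is independent of $S_t$. The variational bound for relative entropy (Donsker and Varadhan 1975), together with $\log x\le x-1$, gives
$$I_t\ge\mathbb E\big[UZ_t/\sqrt t\big]-\mathbb E\big[e^{UZ^*/\sqrt t}-1\big].$$

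By exchangeability, $\mathbb E[Z_t\mid S_t,\mathbf D_t]=S_t/t$, so the first term equals $\mathbb E[UY]/t$. This is at least $\mathbb EU^2/t$, because $Y_M$ and $Y-Y_M$ are both nondecreasing in $Y$ and so have nonnegative conditional covariance.

For the second term, use $\mathbb E[UZ^*]=0$, $|U|\le2M$, and $e^x-1\le x+\frac12x^2e^{|x|}$. By (R1), the term is at most
$$\frac1{2t}\Big(\mathbb E\big[U^2\,\mathbb E[Z_t^2\mid\mathbf D_t]\big]+o(1)\Big).$$
Here $\mathbb E[Z_t^2\mid\mathbf D_t]=\mathbb E[\frac1t\sum_{i\le t}Z_i^2\mid\mathbf D_t]\to1$ in $L^1$. Hence $\liminf_t tI_t\ge v_M/2$ for every $M$, and so
$$\liminf_T\frac1{\log T}\sum_{t=2}^TI_t\ge\frac1{2P}. \tag{10}$$

The bounds (9), summed over $k$, and (10) add up to $\frac12$. By (8), each of them is a limit and holds with equality. ∎

## 5 Discussion

### 5.1 Conclusions

Within the regular class, one condition on the step law decides whether the logarithmic rule makes experts prompt and truthful under every schedule. The condition admits many non-Gaussian walks, but it is rigid: among Gaussian models, any conditional correlation between two experts destroys it. When it holds, the experts and the public signal divide $\frac12\log T$ in proportion to $p_1,\dots,p_n$ and $1$, whatever the shape of the steps.

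### 5.2 Heavy Tails and Special Schedules

The converse uses exponential moments in order to tilt the walk, and we do not characterize heavy-tailed laws. The schedules that expose a non-affine law may need long horizons, so such a law may still support candor under a particular schedule.

### 5.3 Other Readings of Silence

Theorem 1 concerns truthfulness and promptness together, in a market that draws no inference from a pass. If predictions are compulsory, or if silence is interpreted, more laws may qualify. For two Gaussian experts, Proposition 4 leaves only the cases $\varrho\in\{q_1,q_2\}$, in which one expert's signal is redundant given the other's. The corresponding question for general steps remains open.

## References

Azar, Y., Ban, A., Mansour, Y. (2016). When should an expert make a prediction? *EC 2016*. arXiv:1605.07483.

Ban, A. (2017). Truthfulness in repeated predictions. arXiv:1704.00527.

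Ban, A. (2018). Strategy-proof incentives for predictions. *WINE 2018*. arXiv:1805.04867.

Ban, A., Azar, Y., Mansour, Y. (2017). The strategy of experts for repeated predictions. *WINE 2017*. arXiv:1710.00537.

Bell, R., Cover, T. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research* 5.

Bhattacharya, R., Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Chen, Y., Dimitrov, S., Sami, R., Reeves, D., Pennock, D., Hanson, R., Fortnow, L., Gonen, R. (2010). Gaming prediction markets: equilibrium strategies with a market maker. *Algorithmica* 58.

Chen, Y., Waggoner, B. (2016). Informational substitutes. *FOCS 2016*. arXiv:1703.08636.

Darolles, S., Gourieroux, C., Jasiak, J. (2006). Structural Laplace transform and compound autoregressive models. *Journal of Time Series Analysis* 27.

Donsker, M., Varadhan, S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics* 28.

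Hanson, R. (2003). Combinatorial information market design. *Information Systems Frontiers* 5.

Laha, R., Lukacs, E. (1960). On a problem connected with quadratic regression. *Biometrika* 47.

Schoenebeck, G., Yu, C., Yu, F.-Y. (2021). Timely information from prediction markets. *AAMAS 2021*. arXiv:2011.03645.
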